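# Size-Independent Information Bounds for Teams of Reward-Inaction Automata with Binary Reinforcement

Claude

*Autonomous unpublished manuscript*

***Abstract*— Networks whose units are teams of Linear Reward-Inaction ($L_{R-I}$) automata are studied at a fixed learning parameter $b\le 1/2$, in stationary environments with binary reinforcement. The size of the network and the duration of learning are arbitrary. It is shown that if every joint action is rewarded with probability at least $\delta>0$, the relative entropy of the joint action from its initial distribution never exceeds $4/(3b\delta)$ times the gain in expected reinforcement. The order $1/b$ is attained. Two versions need no such $\delta$: one is independent of size and has an additive error, and the other is an exponential tail bound with logarithmic dependence on size. Two consequences follow when the initial expected reinforcement is bounded away from zero. Learning $N$ bits from an unbiased start takes $\Omega(N^2)$ steps in every environment. For a network trained on $n$ samples, the expected gap between training and test accuracy vanishes as $bn\to\infty$, uniformly in size and training time. A hierarchy with the same ordinary differential equation as a team can violate these information bounds and memorize arbitrary labels.**

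## I. Introduction

Thathachar and Phansalkar [1] analyzed feedforward networks of $L_{R-I}$ automata by fixing the network and letting the learning parameter $b$ tend to zero. The limit is an Ordinary Differential Equation (ODE) along which the expected reinforcement increases. Their simulations suggest more than the ODE explains. One network learned as well from a fixed set of samples as from fresh ones, and another tolerated label noise under which backpropagation failed. The ODE also does not say how small $b$ must be for a given task.

In this paper we show that $b$ limits the amount of information that a network of teams can ever acquire. Let $\mu_k$ be the distribution of the joint action at instant $k$. If the reinforcement is binary, $b\le1/2$, and all reward probabilities are at least $\delta>0$, then

$$D(\mu_k\Vert\mu_0)\le\frac{4}{3b\delta}\times(\text{gain in expected reinforcement up to instant }k),$$

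where $D$ is relative entropy. The number of automata, their action sets and their interconnection do not enter, and the gain is at most one for all $k$. Related bounds hold without $\delta$. They give a necessary condition on $b$ and a quadratic lower bound on learning time. They also limit overfitting by the three layer pattern recognition network of [1], whatever its width. No convergence of the algorithm and no assumption on the maxima is used.

The idea that information is paid for by gain in fitness comes from population genetics, where population size plays the role of $1/b$ [2], [3]. Hledík, Barton and Tkačik [4] bound the rate at which selection accumulates relative entropy in terms of the load or the variance of fitness. Such a rate must still be summed over time, and when actions interact the variance can remain large while the mean hardly moves. A diffusion approximation for a fixed network does not settle the matter either. With bounded action sets and a uniform start, a bound of order $1/b$ is informative only when the number of automata is at least of order $1/b$.

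The closest result in learning theory is that of Harel *et al.* [5], who bound relative entropy independently of time and dimension for continuous Langevin dynamics. Their argument covers Markov processes with a stationary distribution of Gibbs form. This is unavailable for $L_{R-I}$, which starts at a fixed interior point and has absorbing vertices. The time-independent bounds of [6] for discrete Langevin algorithms assume smoothness and dissipativity. Trade-offs between step size and random drift are known for particular additive objectives [7], [8]. The bounds here concern the discrete algorithm itself and allow arbitrary interactions among the actions.

The proof replaces each action probability vector by a Dirichlet random vector centered on it. For the smoothed state, an $L_{R-I}$ update is exactly a slight widening followed by a reweighting. We show that the widening offsets the reweighting, up to a cost which the gain in reinforcement covers.

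Section II describes the model and Section III proves the bounds. Section IV applies them to pattern recognition and gives two examples. Section V concludes the paper.

## II. The Learning Model

### A. Network and Environment

We use the model of [1] with each unit consisting of a single team, so that all automata take part in every update. There are $N$ automata. The $i$th has a finite action set $A_i$ and an action probability vector $p_i$. Put $A=A_1\times\cdots\times A_N$ and $p=(p_1,\dots,p_N)$. The automata choose independently, so the joint action $a\in A$ has probability

$$p(a)=\prod_i p_{ia_i}.$$

Any function $Z$ on $A$ is extended by $Z(p)=\sum_a Z(a)p(a)$. The extension is linear in each $p_i$.

The output of the network is an arbitrary function of the joint action $\alpha(k)$ and the context vector. Context vectors are independent and identically distributed, the environment is stationary, and the reinforcement $r(k)$ is 0 or 1. The network and the environment therefore enter only through

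$$d(a)=\text{Prob}\{r(k)=1\mid\alpha(k)=a\}.$$

The expected reinforcement is $f(p)=d(p)$. We write $f_0=f(p(0))$.

### B. Learning Algorithm

Let $e_j$ be the $j$th unit vector, and let $p^a$ have components $(1-b)p_i+be_{a_i}$. The $L_{R-I}$ algorithm is

$$p(k+1)=\begin{cases}p(k)^{\alpha(k)}&\text{if } r(k)=1\\ p(k)&\text{if } r(k)=0.\end{cases}\tag{1}$$

In state $p$ an update occurs with probability $f(p)$. Given that it occurs, the joint action has distribution

$$\pi_p(a)=d(a)p(a)/f(p).$$

The following holds throughout.

*Assumption 1:* $0<b\le1/2$, the initial state $p(0)$ is deterministic with positive entries, and $f_0>0$.

The entries of $p(k)$ and the value $f(p(k))$ then stay positive. Two constants will be used:

$$\theta=\frac{1-b}{b}\ge1,\qquad C_b=\frac{\theta^2}{\theta^2-1/4}\le\frac43 .$$

### C. Measure of Information

Let $\mu_k(a)=\text{Prob}\{\alpha(k)=a\}$ and $D(q\Vert q')=\sum_a q(a)\log(q(a)/q'(a))$. Logarithms are natural. For a random variable $W\ge0$ of mean one, put $\text{Ent}(W)=E[W\log W]$. We use the standard entropy inequality.

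*Fact 1:* For such $W$ and bounded $X$,

$$E[WX]\le\text{Ent}(W)+\log E[e^X],$$

with equality when $W$ is proportional to $e^X$.

## III. Analysis

We first define a smoothed potential and bound its change for one automaton. The bound is then extended to a team and compared with the gain in reinforcement.

Let $\text{Dir}(w)$ be the Dirichlet distribution with parameter vector $w$. It is the law of $(G_j/\sum_l G_l)_j$, where the $G_j$ are independent gamma variables with shapes $w_j$ and unit scale. Its mean is $w/\sum_j w_j$.

*Fact 2:* Let $v$ be a positive probability vector, $v^j=(1-b)v+be_j$, and $P\sim\text{Dir}(\theta v)$.

1) If $\langle v,c\rangle=0$, then $E[\langle P,c\rangle\langle P,c'\rangle]=b\sum_j v_jc_jc'_j$.
2) Since $v^j/b=\theta v+e_j$, the law $\text{Dir}(v^j/b)$ has density $P_j/v_j$ with respect to $\text{Dir}(\theta v)$.
3) If $tc_j<1$ for all $j$, then $E[(1-t\langle P,c\rangle)^{-\theta}]=\prod_j(1-tc_j)^{-\theta v_j}$.

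These properties are classical. The last is the identity of Cifarelli and Regazzini [9].

Given a state $p$, let $P_i\sim\text{Dir}(\theta p_i)$ and $Q_i\sim\text{Dir}(p_i/b)$, $1\le i\le N$, all be independent. Expectation over them is denoted by $E_p$.

*Definition 1:* The potential of a positive function $Z$ on $A$ is

$$\Psi(p)=E_p[\log Z(Q)].$$

$Z$ is called *$\Lambda$-regular* if changing one component of $a$ multiplies $Z(a)$ by at most $e^\Lambda$.

Since $E_p[Q(a)]=p(a)$, Jensen's inequality gives

$$\sum_a p(a)\log Z(a)\le\Psi(p)\le\log Z(p).\tag{2}$$

*Lemma 1:* Let $N=1$ and let the state be $v$. Put

$$\bar\Psi=\sum_j v_j\Psi(v^j),\qquad c_j=\Psi(v^j)-\bar\Psi .$$

Then

$$\sum_j v_jc_j^2\le4C_b\,(\Psi(v)-\bar\Psi).$$

If $Z$ is $\Lambda$-regular, then also $|c_j|\le\Lambda$ for all $j$.

*Proof:* See the Appendix. □

*Lemma 2:* Let $N=1$, and let $\phi$ satisfy $\phi_j\ge-1$ and $\langle v,\phi\rangle=0$. Put $W=1+\langle P,\phi\rangle$ and

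$$\Gamma=\sum_j v_j(1+\phi_j)\Psi(v^j)-\Psi(v).$$

1) $\Gamma\le(C_b/b)\,\text{Var}(W)$.
2) $\Gamma\le6(1/b+\max_j|\phi_j|)\,\text{Ent}(W)$.
3) If $Z$ is $\Lambda$-regular, $\Gamma\le(6/b+2\Lambda)\,\text{Ent}(W)$.

*Proof:* We have $\Gamma=\sum_j v_j\phi_jc_j-(\Psi(v)-\bar\Psi)$. By Lemma 1,

$$\Gamma\le\sum_j v_j\Big(\phi_jc_j-\frac{c_j^2}{4C_b}\Big)\le C_b\sum_j v_j\phi_j^2.\tag{3}$$

Since $\text{Var}(W)=b\sum_j v_j\phi_j^2$, part 1 follows.

Now let $x$ be any vector with $\langle v,x\rangle=0$ and $|x_j|\le L$, and let $t>0$ satisfy $tL<1$. For $|y|<1$ we have $e^y\le(1-y)^{-1}$ and $-\log(1-y)-y\le y^2/(2(1-|y|))$. Fact 2 therefore gives

$$\log E\big[e^{\theta t\langle P,x\rangle}\big]\le-\theta\sum_j v_j\log(1-tx_j)\le\frac{\theta t^2}{2(1-tL)}\sum_j v_jx_j^2 .$$

Also $E[W\langle P,x\rangle]=b\sum_j v_j\phi_jx_j$. Apply Fact 1 with $X=\theta t\langle P,x\rangle$, divide by $b\theta t=(1-b)t$, and choose $1/t=L+2C_b/b$. The result is

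$$\sum_j v_j\Big(\phi_jx_j-\frac{x_j^2}{4C_b}\Big)\le\frac{L+2C_b/b}{1-b}\,\text{Ent}(W).\tag{4}$$

Taking $x=c$ and $L=\Lambda$ proves part 3. Taking $x=2C_b\phi$ makes the left side of (4) equal to the right side of (3), which proves part 2. In both cases we use $2C_b/(1-b)\le16/3$. □

We return to $N$ automata. For a state $p$ and a distribution $q$ on $A$, put $h(a)=q(a)/p(a)$ and $F=h(P)$. Then $E_p[F]=1$. Applying part 2 of Fact 2 to each automaton shows that, whenever the expectations exist,

$$\sum_a q(a)E_{p^a}[g(Q)]=E_p[F\,g(P)].\tag{5}$$

*Lemma 3:* Let $\Gamma(q)=\sum_a q(a)\Psi(p^a)-\Psi(p)$.

1) If $\min h>0$, then $\Gamma(q)\le C_b\,\text{Var}(F)/(b\min h)$.
2) If $\min h>0$, then $\Gamma(q)\le6(1/b+\max h/\min h)\,\text{Ent}(F)$.
3) If $Z$ is $\Lambda$-regular, then $\Gamma(q)\le(6/b+2\Lambda)\,\text{Ent}(F)$.

*Proof:* The variables

$$F_i=h(P_1,\dots,P_i,p_{i+1},\dots,p_N)$$

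form an almost surely positive martingale from $F_0=1$ to $F_N=F$. Write $F_i=F_{i-1}W_i$, where $W_i=1+\langle P_i,\phi_i\rangle$ and

$$1+\phi_{ij}=h(P_1,\dots,P_{i-1},e_j,p_{i+1},\dots,p_N)/F_{i-1}.\tag{6}$$

Then $\phi_{ij}\ge-1$ and $\langle p_i,\phi_i\rangle=0$. Define

$$Y_i=F_i\log Z(P_1,\dots,P_i,Q_{i+1},\dots,Q_N).$$

By (5), $\Gamma(q)=E_p[Y_N-Y_0]$.

Let $\mathcal G_i$ be generated by $P_1,\dots,P_{i-1},Q_{i+1},\dots,Q_N$. Conditionally on $\mathcal G_i$, the quantities $F_{i-1}$ and $\phi_i$ are fixed, and so is the positive function

$$j\mapsto Z(P_1,\dots,P_{i-1},e_j,Q_{i+1},\dots,Q_N).$$

This function is $\Lambda$-regular if $Z$ is. Let $\Gamma_i$ be the quantity in Lemma 2 for this function, with $v=p_i$ and $\phi=\phi_i$. Part 2 of Fact 2 gives

$$E_p[Y_i-Y_{i-1}\mid\mathcal G_i]=F_{i-1}\Gamma_i.\tag{7}$$

The martingale property gives

$$\sum_i E_p[F_{i-1}^2\text{Var}(W_i\mid\mathcal G_i)]=\text{Var}(F),\qquad\sum_i E_p[F_{i-1}\text{Ent}(W_i\mid\mathcal G_i)]=\text{Ent}(F).\tag{8}$$

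Sum (7) over $i$ and use Lemma 2 and (8). For part 1, note that $F_{i-1}\ge\min h$. For part 2, note that $|\phi_{ij}|\le\max h/\min h$. □

The next lemma relates these costs to the reinforcement.

*Lemma 4:*

1) $E[f(p(k+1))-f(p(k))\mid p(k)=p]=\text{Var}(f(P))$.
2) If $q$ vanishes wherever $\pi_p$ does, then

$$\text{Ent}(F)\le D(q\Vert\pi_p)+\sum_a q(a)\log\frac{f(p^a)}{f(p)}.$$

*Proof:* The variable $F$ associated with $\pi_p$ is $F^*=f(P)/f(p)$. By multilinearity, $f(p^a)=E_{p^a}[f(Q)]$.

1) By (5), the expected change is $f(p)\big(E_p[F^*f(P)]-f(p)\big)=\text{Var}(f(P))$.

2) Write

$$\text{Ent}(F)=E_p[F\log(F/F^*)]+E_p[F\log F^*].$$

The log-sum inequality gives

$$F\log(F/F^*)\le\sum_a P(a)h(a)\log(q(a)/\pi_p(a)),$$

whose expectation is $D(q\Vert\pi_p)$. By (5), the second term equals $\sum_a q(a)E_{p^a}[\log(f(Q)/f(p))]$. Jensen's inequality completes the proof. □

Part 1 recovers the monotonicity of the expected payoff in common payoff games [10]. We can now prove the main result.

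*Theorem 1:* Let $d(a)\ge\delta>0$ for all $a$. Under Assumption 1, for every $N$ and $k$,

$$D(\mu_k\Vert\mu_0)\le\frac{C_b}{b\delta}\big(E[f(p(k))]-f_0\big)\tag{9}$$

and

$$D(\mu_k\Vert\mu_0)\le6\Big(\frac1b+\frac1\delta\Big)E\Big[\log\frac{f(p(k))}{f_0}\Big].\tag{10}$$

*Proof:* Fix $k$ and take $Z=\mu_k/\mu_0$, which is positive. By (2), $\Psi(p(0))\le0$ and $E[\Psi(p(k))]\ge D(\mu_k\Vert\mu_0)$.

In state $p$, the expected one step change of $\Psi$ is $f(p)\Gamma(\pi_p)$. For $q=\pi_p$ we have $h=d/f(p)$, so $\min h\ge\delta/f(p)$ and $\max h/\min h\le1/\delta$. Part 1 of Lemma 3 gives

$$f(p)\Gamma(\pi_p)\le\frac{C_b}{b\delta}\text{Var}(f(P)),$$

and this variance is the expected change of $f$. Part 2 of Lemmas 3 and 4 gives

$$f(p)\Gamma(\pi_p)\le6\Big(\frac1b+\frac1\delta\Big)\Big[f(p)\sum_a\pi_p(a)\log\frac{f(p^a)}{f(p)}\Big],$$

and the square bracket is the expected change of $\log f$. Summing over the first $k$ instants proves (9) and (10). □

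*Remark 1:* If $\delta\ge b$, then (10) is at most $(12/b)\log(1/f_0)$. A very small probability of reward for the worst joint action is thus enough. The next two theorems allow this probability to be zero.

*Theorem 2:* Let $p_{\min}$ be the smallest entry of $p(0)$, and put

$$M=\frac6b+2\log\frac{N+1}{p_{\min}}.$$

Under Assumption 1, for every $B\subset A$ and every $k$,

$$\mu_k(B)\le\frac{(e\,\mu_0(B))^{1/M}}{f_0}.$$

*Proof:* Let $\Lambda=\log((N+1)/p_{\min})$ and let $Z$ be any $\Lambda$-regular function. For a state $p$ put

$$X(a)=\frac{\Psi(p^a)-\Psi(p)}{M}-\log\frac{f(p^a)}{f(p)}.$$

Part 3 of Lemma 3 and part 2 of Lemma 4 give $\sum_a q(a)X(a)\le D(q\Vert\pi_p)$. Choosing $q$ proportional to $\pi_pe^X$ yields $\sum_a\pi_p(a)e^{X(a)}\le1$. Hence

$$V(k)=e^{\Psi(p(k))/M}/f(p(k))\quad\text{is a supermartingale.}\tag{11}$$

Apply (11) first to the environment $d\equiv1$, started at any positive state $p$. There the automata evolve independently and each $p_{ij}(k)$ is a martingale. Moreover, $E[p_{ij}(k)(1-p_{ij}(k))]$ shrinks by the factor $1-b^2$ at each step. The state therefore converges to a vertex $a$ with distribution $p(a)$. By (2) and Fatou's lemma,

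$$\sum_a p(a)Z(a)^{1/M}\le e^{\Psi(p)/M}.$$

Now return to the given environment. Combining this inequality with $f\le1$, (11) and (2),

$$\sum_a\mu_k(a)Z(a)^{1/M}\le E[V(k)]\le\frac{Z(p(0))^{1/M}}{f_0}.\tag{12}$$

For nonempty $B$, take

$$Z(a)=\sum_{a'\in B}\prod_{i=1}^N\frac{N\,\mathbf 1\{a_i=a'_i\}+p_{ia'_i}(0)}{N+1}.$$

Each factor lies between $p_{\min}/(N+1)$ and 1, so $Z$ is $\Lambda$-regular. Also $Z(p(0))=\mu_0(B)$, and $Z\ge(N/(N+1))^N\ge1/e$ on $B$. Substitution in (12) proves the theorem. □

*Theorem 3:* Under Assumption 1, for every $N$ and $k$, every $u:A\to[0,1]$, every $\lambda>0$ and every $0<\epsilon\le1/8$,

$$E[u(\alpha(k))]\le\frac1\lambda\Big[\log\sum_a\mu_0(a)e^{\lambda u(a)}+6\Big(\frac1b+\frac1{\epsilon^2}\Big)\log\frac1{f_0}\Big]+\frac{2\epsilon}{f_0}.$$

*Proof:* Take $Z=e^{\lambda u}$, so that $0\le\log Z\le\lambda$ and $0\le\Psi\le\lambda$. Consider a state with $f(p)\ge\epsilon$, and use the notation of Lemma 3 with $q=\pi_p$. Let $\tau$ be the first $i$ with $F_i<\epsilon$, and let $\tau=N$ if there is none.

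The event $\{\tau\ge i\}$ belongs to $\mathcal G_i$. On it, (6) gives $|\phi_{ij}|\le\epsilon^{-2}$, because $h\le1/\epsilon$ and $F_{i-1}\ge\epsilon$. By (7), (8) and part 2 of Lemma 2,

$$E_p[Y_\tau-Y_0]\le6(1/b+\epsilon^{-2})\,\text{Ent}(F).$$

Next, $Y_N-Y_\tau\le\lambda F\,\mathbf 1\{F_\tau<\epsilon\}$. Optional stopping gives

$$E_p[Y_N-Y_\tau]\le\lambda\epsilon\,\text{Prob}\{F_\tau<\epsilon\}.$$

The function $x\log x-x+1$ is convex, nonnegative, and at least $1/2$ on $[0,1/8]$. Thus

$$\text{Prob}\{F_\tau<\epsilon\}\le2\,\text{Ent}(F_\tau)\le2\,\text{Ent}(F).$$

We conclude that $\Gamma(\pi_p)\le K\,\text{Ent}(F)$, where $K=6(1/b+\epsilon^{-2})+2\lambda\epsilon$.

Let $\sigma$ be the first instant at which $f(p(k))<\epsilon$. Summing up to $\min(k,\sigma)$ as in the proof of (10),

$$E[\Psi(p(\min(k,\sigma)))]\le\Psi(p(0))+K\log(1/f_0).$$

Taking $Z\equiv1$ in (11) shows that $1/f(p(k))$ is a positive supermartingale. Hence $\text{Prob}\{\sigma<\infty\}\le\epsilon/f_0$, and replacing $\min(k,\sigma)$ by $k$ costs at most $\lambda\epsilon/f_0$. The result follows from (2) and $2\log(1/f_0)\le1/f_0$. □

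*Remark 2:* The automata may have different learning parameters $b_i\le1/2$, as in the simulations of [1]. Each automaton is then smoothed with its own parameter. The same proofs give Theorems 1–3 with $b=\min_i b_i$ and with $4/3$ in place of $C_b$.

The following corollary shows that no design of the reinforcement can make a large team fast, so long as its initial expected reinforcement is not small.

*Corollary 1:* Let $N\ge1000$ two-action automata start from uniform probabilities, with $b\le1/2$ and $f_0\ge1/4$. Suppose that at some instant $k$, with probability at least $3/4$, the joint action agrees with a prescribed $a^*$ in at least $3N/4$ components. Then

$$b\le120/N\qquad\text{and}\qquad k\ge N^2/8000 .$$

*Proof:* By Hoeffding's inequality, the set of such joint actions has $\mu_0$-probability at most $e^{-N/8}$. Theorem 2 gives

$$\frac6b+2\log(2N+2)\ge\frac{N/8-1}{\log(16/3)}.$$

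For $N\ge1000$ this implies $6/b\ge N/20$.

Let $x_i$ be the probability of action $a_i^*$, and let $g_i$ be the derivative of $f$ with respect to $x_i$ along the simplex. By (1), the drift of $x_i$ is $bx_i(1-x_i)g_i$. The variables $E_p[f(P)\mid P_i]-f(p)$ are mutually orthogonal projections of $f(P)-f(p)$. Hence

$$b\sum_i x_i(1-x_i)g_i^2\le\text{Var}(f(P)).$$

By Lemma 4, the expectations of these variances sum over time to at most one. The expected number of agreements rises from $N/2$ to at least $9N/16$. Summing over automata and the first $k$ instants, the Cauchy–Schwarz inequality gives

$$\Big(\frac N{16}\Big)^2\le b^2\Big(\sum E[x_i(1-x_i)]\Big)\Big(\sum E[x_i(1-x_i)g_i^2]\Big)\le\frac{bkN}{4}.$$

Thus $k\ge N/(64b)\ge N^2/8000$. □

## IV. Pattern Recognition with a Finite Sample

Let $S$ consist of $n$ independent labeled samples from a two class problem. The classifier is any network of teams, for example the three layer network of [1] with any widths and any discretization of the weights. The network, $b$ and $p(0)$ are chosen before $S$ is seen.

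At each instant a member of $S$ is drawn uniformly, and its label is reversed with probability $\eta$, where $0\le\eta<1/2$. The reinforcement is 1 when the output matches the presented label. This combines the finite sample of Example 1 of [1] with the noise of its Example 3. The labels stored in $S$ may themselves be noisy in any way.

Let $R_S(a)$ be the fraction of $S$ classified correctly by the weights $a$, and let $R(a)$ be the probability of classifying a fresh sample correctly. Then

$$d(a)=\eta+\gamma R_S(a),\qquad\gamma=1-2\eta .$$

Put $U_k=|R_S(\alpha(k))-R(\alpha(k))|$. Probabilities now include the choice of $S$, on which $f_0$ may depend.

*Theorem 4:* Let $b\le1/2$, let $p(0)$ have positive entries, and let $0<c<1$. The following hold for every network of teams and every $k$.

1) For $0<\epsilon\le1/8$,

$$E[U_k]\le\sqrt{\frac{\log2+6(1/b+\epsilon^{-2})\log(1/c)}{2n}}+\frac{2\epsilon}{c}+\text{Prob}\{f_0<c\}.$$

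2) If $\eta>0$,

$$E[U_k]\le\sqrt{\frac{\log2+6(1/b+1/\eta)\log(1/\eta)}{2n}}.$$

3) With $M$ as in Theorem 2, for $t>0$,

$$\text{Prob}\{U_k>t,\ f_0\ge c\}\le c^{-1}\big(2e^{1-2nt^2}\big)^{1/M}.$$

4) If $\eta>0$ and the labels in $S$ are fair coin tosses independent of the features,

$$E[R_S(\alpha(k))]\le\frac12+\frac{2\gamma}{3\eta bn}.$$

*Proof:* We use the standard passage from information to generalization; see [11]. Put $u(a)=|R_S(a)-R(a)|$. For fixed $a$, Hoeffding's lemma gives $E[e^{\lambda u(a)}]\le2e^{\lambda^2/(8n)}$. By Jensen's inequality,

$$E\Big[\log\sum_a\mu_0(a)e^{\lambda u(a)}\Big]\le\log2+\frac{\lambda^2}{8n}.\tag{13}$$

The logarithm in (13) is nonnegative for every $S$.

1) Apply Theorem 3 for each $S$ with $f_0\ge c$, and use $U_k\le1$ for the other $S$. Then use (13) and minimize over $\lambda$.

2) Here $d\ge\eta$ and $f_0\ge\eta$. Combine Fact 1, (10) and (13), and minimize over $\lambda$.

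3) Apply Theorem 2 to $B=\{a:u(a)>t\}$. Hoeffding's inequality gives $E[\mu_0(B)]\le2e^{-2nt^2}$, and $x\mapsto x^{1/M}$ is concave.

4) Let $m=E[R_S(\alpha(k))]-1/2$, which we may suppose positive. Each fixed $a$ has $E[R_S(a)]=1/2$, so (9) gives $E[D(\mu_k\Vert\mu_0)]\le4\gamma m/(3b\eta)$. Fact 1 and Hoeffding's lemma give

$$\lambda m\le\frac{4\gamma m}{3b\eta}+\frac{\lambda^2}{8n}.$$

Take $\lambda=4nm$. □

*Remark 3:* For fixed $c$, the choice $\epsilon=n^{-1/4}/8$ makes the first two terms of part 1 equal to $O((bn)^{-1/2}+n^{-1/4})$. This needs no added noise. It holds even if the network can represent every labeling of $S$.

Two examples show that the bounds have the right order and that the restriction to teams is necessary. In both, $0<\eta<1/2$ and the feature space is finite. One two-action automaton is assigned to each feature value, and its action is the output for that value. Initial probabilities are $1/2$. The sample has $n$ distinct feature values and arbitrary labels. Distinctness holds with probability near one when the features are uniform on a large enough set.

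*Example 1:* Let all the automata form one team. Let $x(k)$ be the probability that the automaton of a given sample chooses its stored label. From (1),

$$E[\Delta x\mid p]=\frac{b\gamma}{n}x(1-x),\qquad E[(\Delta x)^2\mid p]\le(1-\eta)b^2x(1-x).\tag{14}$$

Thus $x(k)$ is a bounded submartingale, $T=\sum_k E[x(k)(1-x(k))]$ is finite, and the limit $x(\infty)$ is 0 or 1. Put $m=E[x(\infty)]-1/2=b\gamma T/n$. Summing the expected changes of $x^2$,

$$\frac14\le E[x(\infty)^2]-\frac14\le\Big(\frac{2b\gamma}{n}+(1-\eta)b^2\Big)T .$$

It follows that

$$m\ge\frac{\gamma}{8\gamma+4(1-\eta)bn}.$$

The limiting expected training accuracy is $1/2+m$. For fixed $\eta$ and $bn\ge1$, the order $1/(bn)$ in part 4 of Theorem 4 is therefore exact.

Relative entropy from a product distribution is at least the sum of the marginal relative entropies. Pinsker's inequality then gives

$$\liminf_{k\to\infty}D(\mu_k\Vert\mu_0)\ge2nm^2 .$$

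For $n=\lceil1/b\rceil$ this is at least $\gamma^2/(98b)$, so the order $1/b$ is attained. The limiting gain in reinforcement is $\gamma m$. As $n\to\infty$, the ratio of relative entropy to gain is asymptotically at least $1/(2(1-\eta)b)$, while (9) allows $C_b/(\eta b)$. These differ by a factor approaching two as $b\to0$ and $\eta\to1/2$.

*Example 2:* Arrange the same automata as a two level hierarchy in the sense of [1]. The first level routes by the feature value alone, and only the automaton it activates is updated. The drift of $x$ is again given by (14), so the ODE is that of Example 1.

Each sample's automaton is activated infinitely often, with reward probabilities $1-\eta$ and $\eta$. As before, $x(k)$ converges to 0 or 1. We use the exponential supermartingale method of Norman [12]. Put $w=\log((1-\eta)/\eta)$. On activation, the expected relative change of $e^{-wx/b}$ is

$$x(1-\eta)\big(e^{-w(1-x)}-1\big)+(1-x)\eta\big(e^{wx}-1\big)\le wx(1-x)e^{wx}\big(\eta-(1-\eta)e^{-w}\big)=0 .$$

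Here we used $1-e^{-y}\ge ye^{-y}$ and $e^y-1\le ye^y$. Hence $\text{Prob}\{x(\infty)=0\}\le e^{-w/(2b)}$, and the limiting expected training accuracy is at least

$$1-\Big(\frac{\eta}{1-\eta}\Big)^{1/(2b)}$$

for every $n$. When this exceeds $1/2$, Pinsker's inequality shows that the limiting relative entropy grows linearly in $n$ at fixed $b$.

*Remark 4:* For small fixed $b$ and large $n$, the hierarchy memorizes nearly all of a random labeling while the team stays near chance. The two systems have the same objective, learning parameter and ODE. An analysis based on the ODE alone cannot distinguish them.

## V. Conclusion

For networks of $L_{R-I}$ teams with binary reinforcement and $b\le1/2$, the learning parameter controls the information acquired over all time. When reward probabilities are bounded away from zero, this information is $O(1/b)$ for every size of network, and the order is attained. Theorems 2 and 3 give corresponding bounds without that restriction. The results limit both the speed of learning and the fitting of noise. Hierarchies can escape the information bounds because inactive automata do not drift.

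The theorems do not assert that training finds a good classifier. Their constants are also too large to give a useful figure for the 500 sample experiment of [1]. Real-valued reinforcement is covered only after random rounding to 0 or 1, which leaves the ODE unchanged. It remains open whether the rounding can be avoided, and whether the logarithmic term in Theorem 2 can be removed.

## Appendix

*Proof of Lemma 1:* Write $Z_j$ for the value of $Z$ at action $j$. For $t\ge0$ put

$$\ell_j(t)=\log(1+tZ_j),\qquad s(t)=\sum_j v_j\ell_j(t),\qquad y_j(t)=\ell_j(t)-s(t).$$

The function $s$ increases from 0 to $\infty$. Each $y_j$ is bounded, vanishes at 0 and satisfies $y_j\ge-s$. Also $\sum_j v_jy_j=0$.

For a positive probability vector $v'$, the gamma representation gives

$$\Psi(v')=E\Big[\log\sum_j G_jZ_j\Big]-E\Big[\log\sum_j G_j\Big],$$

where $G_j$ has shape $v'_j/b$. The second expectation is a constant $\kappa$ independent of $v'$. Use the identity $\log x=\int_0^\infty(e^{-t}-e^{-tx})\,dt/t$. Its integrand has one sign for each $x$, and $E|\log\sum_j G_jZ_j|<\infty$, so Fubini's theorem applies. The Laplace transform of the gamma distribution then gives

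$$\Psi(v)=\int_0^\infty\big(e^{-t}-e^{-(\theta+1)s}\big)\frac{dt}{t}-\kappa,\qquad\Psi(v^j)=\int_0^\infty\big(e^{-t}-e^{-\theta s-\ell_j}\big)\frac{dt}{t}-\kappa .$$

Consequently,

$$\Psi(v)-\bar\Psi=\int_0^\infty e^{-(\theta+1)s}\sum_j v_j\big(e^{-y_j}-1+y_j\big)\frac{dt}{t}.\tag{15}$$

Since $t\ell_j'=1-e^{-\ell_j}$, we have

$$ty_j'=\sum_l v_le^{-\ell_l}-e^{-\ell_j}.\tag{16}$$

Using (16) and integrating by parts,

$$c_j=\int_0^\infty e^{-\theta s}y_j'\,dt=\theta\int_0^\infty e^{-\theta s}s'y_j\,dt .$$

The Cauchy–Schwarz inequality and a second integration by parts give

$$\begin{aligned}c_j^2&\le\theta^2\int_0^\infty e^{-(\theta-1/2)s}s'\,dt\int_0^\infty e^{-(\theta+1/2)s}s'y_j^2\,dt\\&=2C_b\int_0^\infty e^{-(\theta+1/2)s}y_jy_j'\,dt .\end{aligned}\tag{17}$$

By (16) and $\sum_j v_jy_j=0$,

$$t\sum_j v_jy_jy_j'=e^{-s}\sum_j v_jy_j\big(1-e^{-y_j}\big).\tag{18}$$

We claim that for $s\ge0$ and $y\ge-s$,

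$$y(1-e^{-y})\le2e^{s/2}\big(e^{-y}-1+y\big).\tag{19}$$

If $y\ge0$, concavity of $1-e^{-x}$ gives

$$e^{-y}-1+y=\int_0^y(1-e^{-x})\,dx\ge\tfrac12y(1-e^{-y}).$$

If $y=-x$ with $0<x\le s$, then

$$x(e^x-1)=x(e^x-1-x)+x^2\le(x+2)(e^x-1-x),$$

and $x+2\le2e^{s/2}$. This proves (19).

Multiply (17) by $v_j$, sum over $j$, and apply (18) and (19). Comparison with (15) gives $\sum_j v_jc_j^2\le4C_b(\Psi(v)-\bar\Psi)$.

For the last assertion, let $G_l$ have shape $\theta v_l$ and let $G$ have shape 1, all independent. Then

$$\Psi(v^j)=E\Big[\log\Big(\sum_l G_lZ_l+GZ_j\Big)\Big]-\kappa .$$

If $Z$ is $\Lambda$-regular, changing $j$ multiplies the argument of the logarithm by at most $e^\Lambda$. Any two values $\Psi(v^j)$ therefore differ by at most $\Lambda$, and so $|c_j|\le\Lambda$. □
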